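# Error floors: sharp worst-case accuracy limits for approximated MixFlows

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed variational flow (MixFlow) averages the first $N$ pushforwards of a reference distribution under an ergodic, measure-preserving map. When the inverse map and the log-Jacobian are computed with uniform error $\epsilon$, Xu, Chen and Campbell suggested that a well-chosen $N$ often gives total variation error $O(\sqrt\epsilon)$, and left the trade-off open. We study the *error floor*: the error at the best $N$, in the worst case over such approximations. First, for every $C^1$ map and every reference, we construct one approximation whose error accumulates linearly in $N$ until it is of order one. We then show that the optimal exponent in dimension $d$ is $(d+1)/(2d+1)$. For every such map and a generic $C^1$ reference, the floor is at least of order $\epsilon^{(d+1)/(2d+1)}$ along a sequence $\epsilon\to0$. Conversely, every smooth positive target on the torus has a map that achieves this order for all smooth positive references. Finally, we determine the floor of the two-dimensional cat maps, one of which is a Hamiltonian MixFlow in CDF coordinates. For a smooth, positive, nonuniform reference, it has order $\sqrt\epsilon$ if the reference differs from the target by a smooth coboundary, and order $1/\sqrt{\log(1/\epsilon)}$ otherwise.

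## 1 Introduction

Markov chain Monte Carlo becomes exact as computation grows, while variational inference provides independent draws and a density with which to assess them. The MixFlows of Xu et al. (2023) have both properties. Given a reference $q_0$ and a map $T$ that is ergodic and measure-preserving for a target $\pi$, the mixture $q_N=\frac1N\sum_{n<N}T^nq_0$ converges to $\pi$ in total variation.

In practice $T$ is replaced by an approximation, and a longer flow is no longer always better. Under a Lipschitz hypothesis, Xu et al. (2023, Corollary 4.4) show that an error $\epsilon$ per step adds $O(N\epsilon)$ to the total variation error. They note that the exact error may often be $O(1/N)$, which would give $O(\sqrt\epsilon)$ at the best flow length, and they leave a precise analysis to future work. This paper provides one, in the error model of their corollary. Our object is the *error floor* $F(\epsilon)$, the accuracy that can be guaranteed even if $N$ is tuned with full knowledge of the approximation.

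**The first contribution** is a converse to their bound that holds on every instance (Theorem 3.1). For any ergodic, measure-preserving $C^1$ map and any reference, a single $\epsilon$-approximation forces an error of order at least $\mathrm{TV}(q_N,\pi)+\min\{1,(N-1)\epsilon\}$ at all flow lengths simultaneously. The constants are absolute.

**The second contribution** is the optimal exponent. For any such map in dimension $d$ and a generic $C^1$ reference, the floor is not $o(\epsilon^{(d+1)/(2d+1)})$ (Theorem 4.1). For smooth positive densities on the torus, this order is achieved (Theorem 4.2). The square root can therefore be improved, to $\epsilon^{2/3},\epsilon^{3/5},\epsilon^{4/7},\dots$, but generically no further. Unless $q_0=\pi$, a mixing map cannot improve on it at all (Theorem 4.3). Under the same assumptions, Theorems 4.1 and 4.2 also show that the optimal rate for exact MixFlows of tuned length at most $M$ is $M^{-1-1/d}$.

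**The third contribution** is a dichotomy for the cat maps of the two-torus with smooth, positive, nonuniform references (Theorem 5.1). The floor has order $\sqrt\epsilon$ for an exceptional set of references and order $1/\sqrt{\log(1/\epsilon)}$ for all others. The logarithmic floor occurs even when the Jacobian is exact.

**Related work.** Xu and Campbell (2023) bound the sampling error of numerical MixFlows in the bounded Lipschitz metric, assuming shadowing and conditions on the law of the shadowing orbit. Xu and Campbell (2025) observe empirically that uncorrected flows deteriorate with length, and they construct exactly measure-preserving replacements. Neither gives a lower bound on the tuned total variation error.

The saturation theorem of Butzer and Westphal (1971) excludes the rate $o(1/N)$ along the full sequence of ergodic averages; see also Gomilko and Tomilov (2013) and Colzani et al. (2024). It does not constrain the *best* length up to $M$, which is what tuning selects. Our bound on that quantity is analogous to Khintchine's (1926) theorem that no irrational number is singular. Its proof uses a metric form of Ostrowski's (1922) numeration, the delay coordinates of Takens (1981), and a volume argument in the spirit of quantitative recurrence (Boshernitzan, 1993; Rousseau and Saussol, 2010). The matching upper bound uses the classical Fourier analysis of Diophantine translations.

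Avila and Bochi (2006) accumulate small Jacobian changes along a Rokhlin tower to destroy absolutely continuous invariant measures. We borrow that idea, and use a travelling wave on the tower to control every finite flow length. Theorem 5.1 exploits the short periods of cat maps on special lattices (Dyson and Falk, 1992). Its two cases are those of the classical coboundary alternative (Livšic, 1972).

## 2 Background

### 2.1 Ergodic MixFlows

Let $\mathcal X$ be a connected open subset of $\mathbb R^d$, or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The target $\pi$ has a positive continuous density. The reference $q_0$ is a probability distribution with a density, and $h=q_0/\pi$. We write $\|\cdot\|$ for the $L^1(\pi)$ norm, and $\tau=6.283\ldots$ for the length of the unit circle. Constants $c,C>0$ may depend on $(\pi,q_0,T)$, and $\asymp$ denotes equality up to such constants.

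A *flow map* is a $C^1$ diffeomorphism between two open subsets of $\mathcal X$ of full measure. This allows discontinuities such as reductions mod 1. Its Jacobian is $J=|\det\nabla T|$. **Throughout, $T$ is a flow map that is ergodic and measure-preserving for $\pi$.** With $Ug=g\circ T^{-1}$ and $A_N=\frac1N\sum_{n=0}^{N-1}U^n$, the MixFlow of length $N$ satisfies

$$q_N=\frac1N\sum_{n=0}^{N-1}T^nq_0,\qquad \mathrm{TV}(q_N,\pi)=\tfrac12\|A_Nh-1\|.$$

This error tends to zero (Xu et al., 2023, Theorem 4.2).

### 2.2 Approximated maps and the error floor

**Definition 2.1.** A flow map $\hat T$ with Jacobian $\hat J$ is an *$\epsilon$-approximation* of $T$ if, almost everywhere,

$$\operatorname{dist}(\hat T^{-1}x,T^{-1}x)\le\epsilon\quad\text{and}\quad|\log\hat J(x)-\log J(x)|\le\epsilon .$$

Its MixFlow is $\hat q_N=\frac1N\sum_{n<N}\hat T^nq_0$.

**Theorem 2.2** (Xu et al., 2023, Corollary 4.4). *Suppose $\hat T$ is an $\epsilon$-approximation of $T$, and that $\log J$ and $\log q_n$, $n<N$, are $\ell$-Lipschitz. Then*

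$$\mathrm{TV}(\hat q_N,\pi)\le \mathrm{TV}(q_N,\pi)+N\epsilon(\ell+1)e^{(2\ell+1)\epsilon}.$$

The original statement concerns diffeomorphisms of a subset of $\mathbb R^d$. Its proof needs only the triangle inequality and the change of variables formula, so it applies unchanged in our setting.

**Definition 2.3.** The *tuned exact error* and the *error floor* are

$$E(M)=\min_{1\le N\le M}\mathrm{TV}(q_N,\pi),\qquad F(\epsilon)=\sup_{\hat T}\ \inf_{N\ge1}\mathrm{TV}(\hat q_N,\pi),$$

where the supremum is over all $\epsilon$-approximations of $T$.

## 3 Linear accumulation of error

In this section we show that no choice of map or reference improves the form of Theorem 2.2. All proofs are in Appendix A.

**Theorem 3.1.** *For every $0<\epsilon\le1$ there is a compactly supported diffeomorphism $\Phi$ of $\mathcal X$ such that $\hat T=\Phi T\Phi^{-1}$ is an $\epsilon$-approximation of $T$ and, for all $N\ge1$,*

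$$\mathrm{TV}(\hat q_N,\pi)\ \ge\ \max\Big\{0.9\,\mathrm{TV}(q_N,\pi),\ \tfrac1{200}\min\{1,(N-1)\epsilon\}\Big\}.$$

*The uniform distance from $\hat T^{\pm1}$ to $T^{\pm1}$ can be made arbitrarily small.*

Since $\hat T$ is conjugate to $T$, it is itself ergodic and measure-preserving, for the distribution $\Phi\pi$. The loss comes from the Jacobian error. The next result converts Theorem 3.1 into a statement about the exact flow.

**Corollary 3.2.** *If $M\in\mathbb N$ and $M\epsilon\le1$, then*

$$F(\epsilon)\ge\tfrac1{200}\min\{E(M),M\epsilon\}.\tag{1}$$

*If the Lipschitz hypothesis of Theorem 2.2 holds with one $\ell$ for all $N$, then for $0<\epsilon\le1$,*

$$F(\epsilon)\asymp\inf_{N\ge1}\big\{\mathrm{TV}(q_N,\pi)+(N-1)\epsilon\big\}.$$

## 4 The optimal trade-off

By (1), a small floor requires $E(M)$ to be small. At special lengths the exact error can be far below $1/N$, because the orbit of $q_0$ nearly closes up. This section determines how much such lengths can gain.

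### 4.1 A lower bound for all maps

Suppose $h$ is $C^1$. The *rank* of $(T,q_0)$ is the largest $r$ such that the gradients of $h\circ T^{n_1},\dots,h\circ T^{n_r}$ are linearly independent at some point, for some integers $n_1,\dots,n_r$. If $q_0\ne\pi$, then $1\le r\le d$.

For each fixed $T$, rank $d$ is generic among positive $h$. It clearly survives $C^1$-small changes of $h$. To see that it is dense, choose $x$ with $x,Tx,\dots,T^{d-1}x$ distinct. Arbitrarily small smooth mean-zero bumps change $\nabla h$ at these points independently, so they can make the vectors $\nabla T^i(x)^\top\nabla h(T^ix)$ linearly independent.

**Theorem 4.1.** *Suppose $h$ is $C^1$ and $(T,q_0)$ has rank $r\ge1$. Then*

$$\limsup_{M\to\infty}M^{1+1/r}E(M)>0\qquad\text{and}\qquad\limsup_{\epsilon\to0}\ \epsilon^{-\frac{r+1}{2r+1}}F(\epsilon)>0 .$$

In particular, no MixFlow with a nonconstant $C^1$ density ratio has floor $o(\epsilon^{2/3})$, in any dimension.

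### 4.2 Maps that attain the bound

**Theorem 4.2.** *Let $\pi$ be a positive $C^\infty$ density on $\mathbb T^d$. There is an ergodic, measure-preserving $C^\infty$ diffeomorphism $T$ such that, for every positive $C^\infty$ reference,*

$$E(M)=O(M^{-1-1/d})\qquad\text{and}\qquad F(\epsilon)=O\big(\epsilon^{\frac{d+1}{2d+1}}\big).$$

*The flow length that achieves the second bound can be chosen from $\epsilon$ alone. For each $1\le r\le d$, there is also a smooth pair $(T,q_0)$ of rank $r$ that satisfies both bounds with $r$ in place of $d$.*

Thus every exponent in Theorem 4.1 is sharp.

### 4.3 Mixing maps

The maps in Theorem 4.2 are conjugate to translations. Some almost periodicity of this kind is necessary for any exponent above $1/2$.

**Theorem 4.3.** *Suppose $q_0\ne\pi$.*

*(a) If $\{T^nq_0:n\ge0\}$ is not totally bounded in total variation, then*

$$\limsup_{\epsilon\to0}\ \epsilon^{-1/2}\log(1/\epsilon)\,F(\epsilon)>0.$$

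*This applies whenever $T$ is weakly mixing.*

*(b) If $T$ is mixing, then $F(\epsilon)\ge c\sqrt\epsilon$ for all $0<\epsilon\le1$.*

### 4.4 Discussion

The upper limits in Theorem 4.1 cannot be replaced by lower limits. Take $\pi$ uniform on $\mathbb T$, $h(x)=1+\frac12\cos\tau x$, and $Tx=x+\alpha$ with $\alpha$ a Liouville number. A geometric sum gives $\mathrm{TV}(q_N,\pi)\le C\operatorname{dist}(N\alpha,\mathbb Z)$. For each $m$, this is at most $CN^{-m}$ for infinitely many $N$. At $\epsilon=N^{-m}$, Theorem 2.2 then gives $F(\epsilon)\le C\epsilon^{1-1/m}$.

Theorem 4.2 uses an exact transport of the uniform distribution to $\pi$. Its purpose is to show that the lower bound is sharp, and it is not a practical algorithm.

## 5 Chaotic MixFlows

We now show that the floor can be much larger than any power of $\epsilon$. Let $\pi$ be uniform on $\mathbb T^2$, and let $T$ be a *cat map*: an integer matrix with determinant 1 and trace at least 3.

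This class contains an exact Hamiltonian MixFlow of Xu et al. (2023, Section 5). Let the position $x$ and momentum $\rho$ be standard normal, with CDF $R$, and omit the pseudotime as in their univariate experiments. A quarter period of the dynamics sends $(x,\rho)$ to $(\rho,-x)$. Follow it by their momentum refreshment with shift $z(x)=3R(x)$. In the coordinates $y=(R(x),R(\rho))$, the resulting map is

$$T(y_1,y_2)=(y_2,\ 3y_2-y_1)\bmod 1.\tag{2}$$

For this example, smoothness and approximation error are understood in the torus coordinates $y$.

**Theorem 5.1.** *Let $T$ be a cat map and let $q_0\ne\pi$ be a positive $C^\infty$ density on $\mathbb T^2$. As $\epsilon\to0$:*

*(a) If $q_0-1=\psi-\psi\circ T^{-1}$ for some $C^\infty$ function $\psi$, then $F(\epsilon)\asymp\sqrt\epsilon$.*

*(b) Otherwise $F(\epsilon)\asymp1/\sqrt{\log(1/\epsilon)}$, and the lower bound is achieved by area-preserving $C^\infty$ diffeomorphisms $\hat T$.*

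*Every such reference that depends only on $y_1$ falls under (b).*

In (2), the references that depend only on $y_1$ are those that draw the momentum from its exact distribution. The exact flow has error $O(N^{-1/2})$, so an additional $O(N\epsilon)$ would give a floor of $O(\epsilon^{1/3})$. Part (b) therefore shows that the Lipschitz hypothesis on $\log q_n$ in Theorem 2.2 cannot be replaced by smoothness of $\pi$, $q_0$ and $T$.

## 6 Conclusion

Under uniform map and Jacobian errors, linear accumulation of error is possible for every ergodic MixFlow. The best exponent of the resulting floor, for generic references, is $(d+1)/(2d+1)$, and it is attained on the torus. The exponent $1/2$ is the best available to mixing maps, and cat maps reach it only for exceptional references. By Pinsker's inequality, each lower bound also yields a gap in the evidence lower bound that tuning $N$ cannot close.

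These results are worst-case statements about total variation on the full state space. A particular integrator, or a marginal of the flow, may be more accurate. Proving this requires information about the approximation beyond Definition 2.1.

## A Proofs

### Proof of Theorem 3.1

We build $\Phi$ so that its Jacobian relative to $\pi$ is a rapidly oscillating wave, whose phase moves by $\epsilon/4$ at each application of $T$.

**Step 1: parameters and tower.** Set

$$\omega=\epsilon/4,\qquad k=\lceil3/\omega\rceil,\qquad L=\lceil1/(2\omega)\rceil,\qquad\eta=\epsilon/3000.$$

Choose $M\ge100k$ such that $\mathrm{TV}(q_N,\pi)\le0.1$ for all $N>M$. Choose $\gamma\in(0,0.01)$ such that $\pi(S)\le\gamma$ implies $\int_S(h+1)\,d\pi\le\eta$. Choose $H$ with $(M+2L)/(H+1)\le\gamma/2$.

Since $T$ is ergodic and $\pi$ has no atoms, the Rokhlin lemma (see Eisner et al., 2015) gives a set whose images under $T^0,\dots,T^H$ are disjoint and have total measure above $1-\gamma/2$. By inner regularity, we may take it to be a compact set $V_0$ inside the open set on which $T,\dots,T^H$ are defined. By continuity, $V_0$ has an open neighbourhood $V$, with compact closure in that set, such that $\overline V,T\overline V,\dots,T^H\overline V$ are disjoint.

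Fix a smooth $\beta:\mathcal X\to[0,1]$ with compact support in $V$ and $\beta=1$ on $V_0$. Let

$$G=\bigcup_{j=M+L}^{H-L}T^jV_0,\qquad\text{so that }\ \pi(G^c)\le\gamma .$$

**Step 2: the perturbation.** For $0\le j\le H$, let

$$c_j=\min\{\tfrac12,\ \omega j,\ \omega(H-j)\}\,e^{-i\omega j}.$$

Then $c_0=c_H=0$ and $|c_{j+1}-c_j|\le3\omega/2$. For $K\in\tau\mathbb N$, define

$$\Phi_j(y)=y+K^{-1}\beta(y)\operatorname{Im}(c_je^{iKy_1})\,(1,0,\dots,0).$$

All limits below are taken as $K\to\infty$ with everything else fixed. Uniformly in $y$,

$$\det\nabla\Phi_j(y)=1+\beta(y)\operatorname{Re}(c_je^{iKy_1})+O(1/K).$$

For large $K$, the map $\Phi_j$ therefore has positive derivative along each line or circle in the first coordinate direction. It is a diffeomorphism that fixes every point outside $\operatorname{supp}\beta$, so it maps $V$ onto $V$.

Let $\Phi=T^j\Phi_jT^{-j}$ on $T^jV$ for $0\le j\le H$, and let $\Phi$ be the identity elsewhere. Define $\phi(T^jy)=c_j\beta(y)e^{iKy_1}$ for $y\in V$, and $\phi=0$ off the tower. Put

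$$w=1+\operatorname{Re}\phi\in[\tfrac12,\tfrac32],\qquad W(x)=\frac{\pi(\Phi x)\,|\det\nabla\Phi(x)|}{\pi(x)}.$$

Measure preservation gives $\pi(Tx)J(x)=\pi(x)$. The chain rule then yields $W(T^jy)=\pi(\Phi_jy)\det\nabla\Phi_j(y)/\pi(y)$, and hence $W-w\to0$ uniformly.

The map $\hat T=\Phi T\Phi^{-1}$ agrees with $T$ outside the levels $0,\dots,H-1$. On those levels,

$$\hat T(T^jy)=T^{j+1}\Phi_{j+1}\Phi_j^{-1}y.$$

By uniform continuity on $\overline V$, we have $\hat T^{\pm1}\to T^{\pm1}$ uniformly. With $x'=\Phi^{-1}x$, the chain rule also gives

$$\frac{\hat J(x)}{J(x)}=\frac{W(Tx')}{W(x')}\cdot\frac{\pi(Tx)}{\pi(\hat Tx)}.$$

The second factor tends to 1 uniformly. Since $|w\circ T-w|\le3\omega/2$ and $w\ge1/2$, we obtain $|\log\hat J-\log J|\le3\omega+o(1)$. So $\hat T$ is an $\epsilon$-approximation for large $K$.

**Step 3: reduction to the exact map.** Total variation is invariant under $\Phi^{-1}$. The measures $\Phi^{-1}\pi$ and $\Phi^{-1}q_0$ have densities $W$ and $(h\circ\Phi)W$ relative to $\pi$. Therefore

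$$2\,\mathrm{TV}(\hat q_N,\pi)=\|A_N((h\circ\Phi)W)-W\|.$$

For large $K$, composition with $\Phi$ has norm at most $\sup1/W\le3$ on $L^1(\pi)$. Approximating $h$ by continuous functions shows that $\|h\circ\Phi-h\|\to0$. Each $A_N$ is a contraction, so for large $K$ and **all** $N$,

$$2\,\mathrm{TV}(\hat q_N,\pi)\ge\|R_N\|-\eta,\qquad R_N=A_N(hw)-w.\tag{3}$$

On $G$ we have $|\phi|=1/2$ and $U^n\phi=e^{i\omega n}\phi$ for $0\le n\le M$. The Riemann–Lebesgue lemma, applied on each level, shows that $\int_Gg\phi\,d\pi$ and $\int_Gg\phi^2\,d\pi$ tend to zero for every fixed $g\in L^1(\pi)$. It follows that, for fixed real $a$ and complex $b$ in $L^1(\pi)$,

$$\liminf_{K\to\infty}\int_G|a+\operatorname{Re}(\phi b)|\,d\pi\ \ge\ \max\Big\{\int_G|a|\,d\pi,\ \frac14\int_G|b|\,d\pi\Big\}.\tag{4}$$

Indeed, integrate $a+\operatorname{Re}(\phi b)$ against $\operatorname{sign}a$ and against $2\operatorname{Re}(\phi b/|b|)$, with $0/0=0$. Both are bounded by 1, and on $G$,

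$$2\operatorname{Re}(\phi b/|b|)\operatorname{Re}(\phi b)=\tfrac14|b|+\operatorname{Re}(\phi^2b^2/|b|).$$

**Step 4: lengths $N\le M$.** The claim is trivial for $N=1$, because $\hat q_1=q_1$. For $2\le N\le M$, we have $R_N=a_N+\operatorname{Re}(\phi b_N)$ on $G$, where

$$a_N=A_Nh-1,\qquad b_N=\frac1N\sum_{n<N}e^{i\omega n}U^nh-1 .$$

Neither function depends on $K$. Both are bounded in modulus by $A_N(h+1)$, whose integral over $G^c$ is at most $\eta$. Moreover, $\|b_N\|\ge|\int b_N\,d\pi|=|m_N-1|$, where $m_N=\frac1N\sum_{n<N}e^{i\omega n}$.

If $(N-1)\omega\le2$, the bound $\sin t\ge0.45t$ on $[0,2]$ gives $\operatorname{Im}m_N\ge(N-1)\epsilon/20$. Otherwise $t=N\omega/2>1$, and

$$|m_N|=\frac{|\sin t|}{t}\cdot\frac{\omega/2}{\sin(\omega/2)}\le0.85\cdot1.01<0.9.$$

In both cases $|m_N-1|\ge\frac1{20}\min\{1,(N-1)\epsilon\}$. Apply (3) and (4) to these finitely many $N$. For large $K$,

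$$2\,\mathrm{TV}(\hat q_N,\pi)\ge\max\Big\{2\,\mathrm{TV}(q_N,\pi),\ \tfrac1{80}\min\{1,(N-1)\epsilon\}\Big\}-3\eta .$$

The maximum is at least $\epsilon/80$, so $3\eta=\epsilon/1000$ is at most $0.08$ times it. This gives the claim for $N\le M$.

**Step 5: lengths $N>M$.** Put $\nu=A_N(hw)$. Telescoping gives $\|U^k\nu-\nu\|\le2k\|hw\|/N\le0.03$. Hence

$$\|U^kw-w\|\le2\|R_N\|+0.03 .$$

On $G$, we have $U^kw-w=\operatorname{Re}(\phi(e^{i\omega k}-1))$. Since $\omega k\in[3,3.25]$, we also have $|e^{i\omega k}-1|\ge1.99$. By (4), $\|U^kw-w\|\ge0.49$ for large $K$, and this condition on $K$ does not involve $N$. Thus $\|R_N\|\ge0.23$ for every $N>M$, and (3) gives $\mathrm{TV}(\hat q_N,\pi)\ge0.1$. By the choice of $M$, this exceeds both terms in the claim. ∎

### Proof of Corollary 3.2

For (1), use the first term of Theorem 3.1 when $N\le M$ and the second when $N>M$.

Let $I\le1$ denote the infimum in the second statement. Theorem 3.1 gives $\mathrm{TV}(\hat q_N,\pi)\ge I/400$ when $(N-1)\epsilon\le1$, and $\mathrm{TV}(\hat q_N,\pi)\ge1/200$ otherwise. So $F(\epsilon)\ge I/400$. The upper bound follows from Theorem 2.2, using $\hat q_1=q_1$ and $N\le2(N-1)$ for $N\ge2$. ∎

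### Two lemmas on the orbit of the reference

For $n\in\mathbb Z$, let $\Delta(n)=\mathrm{TV}(T^nq_0,q_0)=\frac12\|U^nh-h\|$. Since $U$ is an isometry, $\Delta$ is even and subadditive, and $\mathrm{TV}(T^nq_0,T^mq_0)=\Delta(n-m)$. The identity $U^Nh-h=N(U-I)(A_Nh-1)$ gives

$$\Delta(N)\le2N\,\mathrm{TV}(q_N,\pi).\tag{5}$$

Say that the orbit is *$(M,\delta)$-covered* if, for every $n\ge0$, there is $0\le m<M$ with $\Delta(n-m)\le\delta$.

**Lemma A.1.** *For each $j\ge0$, the orbit is $(2^j,\delta_j)$-covered, where $\delta_j=4\sum_{k\ge j}2^kE(2^k)$.*

*Proof.* Let $N_k\le2^k$ attain $E(2^k)$. Given $0\le n<2^{k+1}$, write $n=aN_k+n'$ with $0\le n'<N_k$. By subadditivity and (5),

$$\Delta(n-n')\le a\Delta(N_k)\le2aN_kE(2^k)\le4\cdot2^kE(2^k).$$

Since $n'<2^k$, we can repeat this step with $k-1$ in place of $k$. Start from any $k\ge j$ with $n<2^{k+1}$, continue down to $j$, and add the bounds. ∎

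**Lemma A.2.** *Suppose $h$ is $C^1$ and $(T,q_0)$ has rank $r\ge1$. There is $c>0$ such that, whenever $\delta>0$ and the orbit is $(M,\delta)$-covered, $M\delta^r\ge c$.*

*Proof.* Choose $Y=(h\circ T^{n_1},\dots,h\circ T^{n_r})$ with derivative of rank $r$ at some point. Give $\mathbb R^r$ the $\ell^1$ norm. Near that point, $Y$ can be completed to a $C^1$ coordinate system. So there are a nonempty open set $O$ and a constant $C$ such that

$$\pi\{x\in O:|Y(x)-v|\le t\}\le Ct^r\qquad\text{for all }v\in\mathbb R^r,\ t>0.\tag{6}$$

Set $t=4r\delta/\pi(O)$. Let $Z_x$ be the union of the closed balls of radius $t$ about $Y(T^mx)$, $0\le m<M$. Since $\int|Y\circ T^n-Y\circ T^m|\,d\pi=2r\Delta(n-m)$, the covering hypothesis and Markov's inequality give

$$\pi\{x:Y(T^nx)\in Z_x\}\ge1-\tfrac12\pi(O)\qquad\text{for every }n\ge0.\tag{7}$$

Apply Birkhoff's theorem to a countable convergence-determining family of test functions. For almost every $x$, the empirical distribution of $Y(T^nx)$ then converges weakly to the law of $Y$ under $\pi$. For such $x$, the portmanteau theorem applied to the closed set $Z_x$, together with (6), gives

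$$\limsup_{L\to\infty}\frac1L\sum_{n<L}\mathbf 1[Y(T^nx)\in Z_x]\le\pi(Y^{-1}Z_x)\le1-\pi(O)+CMt^r .$$

Integrate over $x$, and use the reverse Fatou lemma and (7). The result is $CMt^r\ge\pi(O)/2$, which is the claim. ∎

### Proof of Theorem 4.1

If $M^{1+1/r}E(M)\to0$, then $\delta_j=o(2^{-j/r})$ in Lemma A.1. This contradicts Lemma A.2 and proves the first statement.

Hence there are $c\in(0,1]$ and infinitely many $M$ with $E(M)\ge cM^{-1-1/r}$. For each such $M$, set $\epsilon=cM^{-2-1/r}$. Then (1) gives $F(\epsilon)\ge cM^{-1-1/r}/200$, which is a fixed positive multiple of $\epsilon^{(r+1)/(2r+1)}$. ∎

### Proof of Theorem 4.2

Fix $1\le r\le d$. Let $\theta=2^{1/(r+1)}$ and $\alpha'=(\theta,\dots,\theta^r)$. The numbers $1,\theta,\dots,\theta^r$ form a basis of a real number field. Therefore (Cassels, 1957, Chapter V), for all nonzero $k\in\mathbb Z^r$ and all $N\ge1$,

$$\operatorname{dist}(k\cdot\alpha',\mathbb Z)\ge c|k|^{-r},\qquad\operatorname{dist}(N\alpha',\mathbb Z^r)\ge cN^{-1/r}.\tag{8}$$

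Extend $\alpha'$ to $\alpha\in\mathbb R^d$ with $1,\alpha_1,\dots,\alpha_d$ rationally independent. By Moser (1965), some $C^\infty$ diffeomorphism $\Psi$ of $\mathbb T^d$ pushes the uniform distribution to $\pi$. The map $Tx=\Psi(\Psi^{-1}x+\alpha)$ is then ergodic and measure-preserving for $\pi$.

Consider any positive smooth reference for which $f=h\circ\Psi-1$ depends only on the first $r$ coordinates. When $r=d$, this is no restriction. The function $f$ has mean zero and rapidly decreasing Fourier coefficients $f_k$. By (8), the coefficients $f_k/(1-e^{-i\tau k\cdot\alpha'})$, $k\ne0$, define a smooth function $\psi$ on $\mathbb T^r$ with $f=\psi-\psi(\cdot-\alpha')$. Telescoping gives

$$(A_Nh-1)\circ\Psi=\frac{\psi-\psi(\cdot-N\alpha')}N,\qquad\text{so}\qquad \mathrm{TV}(q_N,\pi)\le\frac CN\operatorname{dist}(N\alpha',\mathbb Z^r).$$

By Dirichlet's theorem, for every $M$ there is $1\le N\le M$ with $\operatorname{dist}(N\alpha',\mathbb Z^r)\le CM^{-1/r}$. The second part of (8) forces $N\ge cM$. For this $N$, we get $\mathrm{TV}(q_N,\pi)\le CM^{-1-1/r}$.

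Each $(A_nh)\circ\Psi$ is an average of translates of one positive smooth function. The functions $\log q_n$ are therefore Lipschitz uniformly in $n$, and $\log J$ is smooth. For $\epsilon\le1$ and every $\epsilon$-approximation, Theorem 2.2 gives

$$\mathrm{TV}(\hat q_N,\pi)\le C(M^{-1-1/r}+M\epsilon).$$

Taking $M=\lceil\epsilon^{-r/(2r+1)}\rceil$ yields the bound on $F$.

Finally, take $f(y)=\frac1{2r}\sum_{i\le r}\cos\tau y_i$. Its gradients along a dense orbit $y+n\alpha$ span exactly the first $r$ coordinate directions. So this pair has rank $r$. ∎

### Proof of Theorem 4.3

(a) If $\sum_k2^kE(2^k)<\infty$, Lemma A.1 shows that the orbit is totally bounded. So under the hypothesis, $E(2^k)\ge2^{-k}k^{-2}$ for infinitely many $k$. For these $k$, apply (1) with $M=2^k$ and $\epsilon=4^{-k}k^{-2}$:

$$F(\epsilon)\ge\frac{\sqrt\epsilon}{200k}\ge\frac{\sqrt\epsilon}{200\log(1/\epsilon)}.$$

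Now let $S=\{h>1\}$ and $\kappa=q_0(S)-\pi(S)>0$. If $T$ is weakly mixing, then $T^nq_0(S)\to\pi(S)$ along a set of density one. Since $\Delta(n)\ge q_0(S)-T^nq_0(S)$, the set $\{n:\Delta(n)\le\kappa/2\}$ has density zero. Finitely many of its translates cannot cover $\mathbb N$, so the orbit is not totally bounded.

(b) If $T$ is mixing, the same argument gives $\Delta(n)>\kappa/2$ for all large $n$. No $n\ge1$ has $\Delta(n)=0$, since $\Delta$ would then vanish on all multiples of $n$. Hence $\inf_{n\ge1}\Delta(n)>0$, and (5) gives $E(M)\ge c/M$. Apply (1) with $M=\lfloor\epsilon^{-1/2}\rfloor$. ∎

### Proof of Theorem 5.1

Let $\lambda>2$ be the larger eigenvalue of $T$, and let $B=T^\top$. Write $e_k(y)=e^{i\tau k\cdot y}$, so that $e_k\circ T=e_{Bk}$. Expand $f=q_0-1=\sum_{k\ne0}f_ke_k$.

The integer quadratic form $\det(v,Bv)$ vanishes exactly on the two eigenlines of $B$, which are irrational. It therefore factors as $u(v)s(v)$, with linear forms that satisfy

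$$u\circ B=\lambda u,\qquad s\circ B=\lambda^{-1}s,\qquad|u(k)s(k)|\ge1\quad(k\in\mathbb Z^2\setminus\{0\}).\tag{9}$$

The same holds for $T$, with different forms.

**Step 1: the two cases.** For $k\ne0$, let $\sigma(k)=\sum_{n\in\mathbb Z}f_{B^nk}$. In case (a) we have $f_k=\psi_k-\psi_{Bk}$, so every $\sigma(k)$ vanishes. Conversely, suppose they all vanish, and set

$$\psi_k=\sum_{n\ge0}f_{B^nk}=-\sum_{n<0}f_{B^nk}.$$

The bound $|B^nk|\ge c\lambda^{|n|}|k|$ holds for all $n\ge0$ if $|u(k)|\ge|s(k)|$, and for all $n<0$ otherwise. So $\psi_k$ decreases rapidly, and (a) holds. Thus case (b) means that $\sigma(k_*)\ne0$ for some $k_*\neq0$.

No nonzero power of $B$ has a rational eigenvector. Each $B$-orbit therefore contains at most one frequency of the form $(m,0)$. This proves the last sentence of the theorem.

**Step 2: case (a).** Cat maps are mixing, so Theorem 4.3(b) gives the lower bound. For the upper bound, let $\mu$ be the signed measure with density $\psi$, so that $q_0=\pi+\mu-T\mu$. With $\hat A_N=\frac1N\sum_{n<N}\hat T^n$ acting on measures,

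$$\hat q_N-\pi=(\hat A_N\pi-\pi)+\frac{\mu-\hat T^N\mu}N+\hat A_N(\hat T\mu-T\mu).$$

By the change of variables formula and the smoothness of $\psi$, both $\hat T\pi-\pi$ and $\hat T\mu-T\mu$ have total variation norm $O(\epsilon)$. Pushforwards do not increase this norm. The three terms are therefore $O(N\epsilon)$, $O(1/N)$ and $O(\epsilon)$. Take $N=\lceil\epsilon^{-1/2}\rceil$.

**Step 3: upper bound in case (b).** For $k\ne0$ the frequencies $B^{-n}k$ are distinct, so $A_Ne_k$ has $L^2$ norm $N^{-1/2}$. Hence $\mathrm{TV}(q_N,\pi)\le N^{-1/2}\sum_k|f_k|$. For $n\le N$, the function $\log q_n$ is $C\lambda^N$-Lipschitz. With $N=\lfloor\log(1/\epsilon)/(2\log\lambda)\rfloor$, Theorem 2.2 gives

$$F(\epsilon)\le C\big(N^{-1/2}+N\sqrt\epsilon\big)=O\big(1/\sqrt{\log(1/\epsilon)}\big).$$

**Step 4: fluctuations on short periodic orbits.** For large $p$, let $\Lambda=\{y\in\mathbb T^2:T^py=y\}$. This is a $T$-invariant subgroup with

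$$D=|\det(T^p-I)|=\lambda^p+\lambda^{-p}-2$$

elements. Write $\langle\cdot\rangle$ for the average over $\Lambda$. Then $\langle e_k\rangle=1$ if $k\in(B^p-I)\mathbb Z^2$, and $\langle e_k\rangle=0$ otherwise.

Suppose that a sum $v=\sum_iB^{n_i}k_i$ of at most four terms, with integer vectors $|k_i|\le\lambda^{p/10}$, lies in $(B^p-I)\mathbb Z^2$. This condition depends only on the $n_i$ modulo $p$, so we may choose representatives in an interval of length at most $3p/4$. For large $p$, we then have

$$|u(v)s(v)|\le C\lambda^{3p/4+p/5}<D.$$

By (9), every nonzero element of $(B^p-I)\mathbb Z^2$ has $|us|\ge D$. So $v=0$ for these representatives.

Let $g_k=\frac1p\sum_{n<p}e_{B^nk}$. For $0<|k|,|k'|\le\lambda^{p/10}$, the preceding paragraph gives

$$\langle g_k\rangle=0,\qquad\langle g_{k'}\overline{g_k}\rangle=\frac1p\,\mathbf 1\big[k'\in\{B^nk:n\in\mathbb Z\}\big],\qquad\langle|g_k|^4\rangle\le\frac2{p^2}.\tag{10}$$

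For the last bound, apply $u$ to $B^{n_1}k+B^{n_2}k=B^{n_3}k+B^{n_4}k$. This gives $\lambda^{n_1}+\lambda^{n_2}=\lambda^{n_3}+\lambda^{n_4}$, which forces $\{n_1,n_2\}=\{n_3,n_4\}$ because $\lambda>2$.

Now let $g=\frac1p\sum_{n<p}f\circ T^n=\sum_kf_kg_k$. It is real, and it is $T$-invariant on $\Lambda$. The terms with $|k|>\lambda^{p/10}$ contribute $O(\lambda^{-p/10})$ uniformly. By (10),

$$\langle g\rangle=O(\lambda^{-p/10}),\qquad\langle g^2\rangle\le\frac Cp,\qquad\langle g\,\overline{g_{k_*}}\rangle=\frac{\sigma(k_*)+o(1)}p .$$

Hölder's inequality gives

$$|\langle g\,\overline{g_{k_*}}\rangle|\le\langle|g|\rangle^{1/2}\langle g^2\rangle^{1/4}\langle|g_{k_*}|^4\rangle^{1/4},$$

and so $\langle|g|\rangle\ge cp^{-1/2}$. The set $\{g>0\}\cap\Lambda$ is $T$-invariant, and therefore, for large $p$,

$$\langle f\,\mathbf 1[g>0]\rangle=\langle g\,\mathbf 1[g>0]\rangle=\tfrac12\big(\langle|g|\rangle+\langle g\rangle\big)\ge cp^{-1/2}.\tag{11}$$

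**Step 5: lower bound in case (b).** A nonzero difference of lifts of points of $\Lambda$ has the form $v=(T^p-I)^{-1}k$ with $k\in\mathbb Z^2\setminus\{0\}$. The version of (9) for $T$ gives $C|v|^2\ge1/D$. Hence, for a small constant $c_1$, the discs of radius $\delta=c_1\lambda^{-p/2}$ about the points of $\Lambda$ are disjoint. Take the least $p$ with $2\delta\le\epsilon$, so that $p\asymp\log(1/\epsilon)$.

The eigenvalues of $T$ are distinct and positive, with product 1. So $T^{-1}=\exp X$ for a real traceless matrix $X$, and the vector field $v\mapsto Xv$ is Hamiltonian. Multiply its Hamiltonian by a smooth cutoff that equals 1 near the origin and is supported in the open unit disc. The time-one map $\zeta$ of the new field is a smooth area-preserving diffeomorphism supported in that disc. It equals $T^{-1}$ on a smaller disc, of fixed radius $c_2>0$.

Define $S(y+\delta v)=y+\delta\zeta(v)$ for $y\in\Lambda$ and $|v|<1$, and let $S$ be the identity elsewhere. Put $\hat T=T\circ S$. Then $\hat J=J=1$, and $\hat T^{-1}=S^{-1}T^{-1}$ is within $2\delta\le\epsilon$ of $T^{-1}$. Moreover,

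$$\hat T(y+v)=Ty+v\qquad(y\in\Lambda,\ |v|<c_2\delta).$$

Let $Z$ be the union of the discs of radius $c_2\delta$ about the points $y\in\Lambda$ with $g(y)>0$. Then $\hat TZ=Z$, so $\hat q_N(Z)=q_0(Z)$ for every $N$. If $a$ denotes the area of one such disc, then $aD\asymp1$. Since $f$ is Lipschitz, (11) gives, for every $N$,

$$\mathrm{TV}(\hat q_N,\pi)\ge q_0(Z)-\pi(Z)=aD\big(\langle f\,\mathbf 1[g>0]\rangle+O(\delta)\big)\ge cp^{-1/2}.$$

As $p\asymp\log(1/\epsilon)$, this is the required lower bound. ∎
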